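# Beyond Mean Square: The Tails of Gradient Tracking over Graphs Connected in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatio-temporal gradient tracking (ST-GT; Huang et al., 2025) converges in mean square over graphs that are connected only in expectation, with a linear speed-up in the number $\tau$ of local updates. We determine how far this guarantee can be strengthened when the gradient noise is light-tailed. Random connectivity alone makes the error heavy-tailed, however small the stepsize $\gamma$. For $L$-smooth strongly convex objectives and connectivity $\rho$, the worst-case critical moment is $(2+o(1))\ln(1/\rho)/\sqrt{\gamma\tau L}$. With the best constant stepsize, the probability of missing a fixed accuracy after $R$ rounds is $\exp(-\Theta(\sqrt R\ln(\tau R)))$, and we find the leading constant. If every graph contracts, this probability is $\exp(-\Theta(\tau R))$. Over all predetermined stepsize schedules, the optimal exponent is $R^{2/3}$ up to logarithmic factors.

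**Keywords:** Distributed optimization, random graphs, heavy tails, lower bounds.

## 1. Introduction

In data-parallel learning, $n$ nodes with different data distributions cooperate to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)].\tag{1}$$

Local updates save communication, and gradient tracking corrects the drift they cause. Huang et al. (2025) combine the two in ST-GT, which contains DSGT (Pu and Nedić, 2021) and full-participation Scaffold (Karimireddy et al., 2020). For strongly convex objectives, they obtain mean-square error $\epsilon$ after

$$R=\tilde{\mathcal O}\left(\frac{L}{(1-\rho)^2\mu}+\frac{\sigma^2}{\mu^2n\tau\epsilon}+\sqrt{\frac{L\sigma^2}{\mu^3(1-\rho)^3\tau\epsilon}}\right)\tag{2}$$

rounds. Two features distinguish this result: the mixing matrices need to contract only in expectation, and the noise enters only through $\sigma^2/\tau$.

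One would like the same features in a guarantee that holds with probability $1-\delta$. For centralized SGD with light-tailed noise, the cost of confidence is linear in $\ln(1/\delta)$. We show that ST-GT admits no such guarantee, and we identify what replaces it.

### 1.1 Related Work

**Gradient tracking.** Bounds in expectation are known for local updates (Liu et al., 2024) and for time-varying networks that contract over windows (Alghunaim, 2026). Tian et al. (2026) give exact noiseless rates on fixed undirected graphs. Alghunaim et al. (2026) prove that the cubic dependence on the spectral gap in the noise term is tight for fixed matrices. They trace it to eigenvalues near the unit circle, which also drive our construction. High-probability upper bounds for gradient tracking are studied by Armacki et al. (2026). To our knowledge, the tails caused by random connectivity have not been characterized.

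**Tails of stochastic iterations.** Strongly convex SGD satisfies large-deviation bounds with an exponent linear in the number of iterations (Bajović et al., 2023). Random linear recursions, in contrast, can have power-law tails (Kesten, 1973). This mechanism appears in linear stochastic approximation (Durmus et al., 2021) and in Kalman filtering with packet losses (Mo and Sinopoli, 2012). The closest work is Gürbüzbalaban et al. (2022), where decentralized SGD on a fixed graph acquires heavy tails from random sample Hessians. In our examples the Hessians are deterministic and the noise is additive.

### 1.2 Contributions

- We show that independent link failures make ST-GT heavy-tailed at every small stepsize, even with bounded noise (Proposition 1). We determine the worst-case critical moment, including its leading constant (Theorem 1).
- We determine the optimal confidence exponent for constant stepsizes, again with its leading constant (Theorem 2). Connectivity in expectation reduces the gain from $\tau$ from linear to logarithmic.
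- We show that the best stepsize schedule has exponent $R^{2/3}$, up to a factor $\ln^2R$ (Theorem 3).

**Table 1.** Confidence of ST-GT after $R$ rounds, at a fixed accuracy.

| Connectivity | Stepsize | $\ln(1/\delta)$ | Source |
|---|---|---|---|
| in expectation | constant | $\Omega(\ln(\tau R))$ | (2) and Markov's inequality |
| in every round | best constant | $\Theta(\tau R)$ | Theorem 2 |
| in expectation | best constant | $\Theta(\sqrt R\ln(\tau R))$ | Theorem 2 |
| in expectation | best schedule, $\tau$ fixed | $\tilde\Theta(R^{2/3})$ | Theorem 3 |

**Paper organization.** Section 2 states the model, Section 3 constructs the examples, and Section 4 gives the main results. Section 5 concludes. Appendix A proves the theorems.

**Notations.** For a matrix $X$ with rows $x_1,\dots,x_n$, we use the normalized norm $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ and its inner product. We write $\bar x$ for the average row, $\mathbf J=\mathbf 1\mathbf 1^\top/n$, and $\tilde X=(\mathbf I-\mathbf J)X$. The function $F(X)=\frac1n\sum_if_i(x_i)$ has gradient $\nabla F(X)$ with rows $\nabla f_i(x_i)$. The spectral norm is $\|\cdot\|_2$.

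## 2. Problem Formulation and ST-GT Algorithm

### 2.1 Distributed Stochastic Optimization

We use the model of Huang et al. (2025), with independence made explicit and with light-tailed noise.

**Assumption 1 (Connectivity in expectation).** The matrices $W_r$ are nonnegative, doubly stochastic, and independent of each other and of the samples. With $\lambda_r=\|W_r-\mathbf J\|_2\le1$, we have $\mathbb E[\lambda_r^2]\le\rho$ for some $\rho\in(0,1)$.

**Assumption 2 (Convexity and smoothness).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

**Assumption 3 (Sub-Gaussian noise).** Every gradient uses a fresh sample and is unbiased. For all $i$ and $x$,
$$\mathbb E\exp\big(\|\nabla f_i(x;\xi_i)-\nabla f_i(x)\|^2/\sigma^2\big)\le e.$$

We write $x^*$ for the minimizer of $f$, $\kappa=L/\mu$, and $\ell=\ln(1/\rho)$.

### 2.2 The ST-GT Algorithm

Let $X_r$ collect the models at the start of round $r$. Let $C_r$ be the tracking variable minus the current stochastic gradient, which is constant within a round. With $C_0=0$, $X_{r,0}=X_r$, and stochastic gradients $G_{r,t}$ at $X_{r,t}$, ST-GT reads

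$$\begin{aligned}
X_{r,t+1}&=X_{r,t}-\gamma_r(G_{r,t}+C_r),\qquad t=0,\dots,\tau-1,\\
Z_r&=C_r+\frac1\tau\sum_{t<\tau}G_{r,t},\\
X_{r+1}&=W_r(X_r-\gamma_r\tau Z_r),\qquad C_{r+1}=C_r-(\mathbf I-W_r)Z_r.
\end{aligned}\tag{3}$$

Note that $\mathbf 1^\top C_r=0$. The original method has $\gamma_r=\gamma$. A *schedule* is any deterministic sequence $\gamma_r\ge0$.

We put $\eta_r=\gamma_r\tau L$ and call the sum of $\eta_r$ over a set of rounds its *mass*. For a constant stepsize we write $\eta=\gamma\tau L$ and $h=\sqrt\eta$. In all proofs we rescale the objectives so that $L=1$ and $\mu=1/\kappa$.

## 3. Connection to Heavy Tails

### 3.1 Link Failures

The first example covers every connected graph with Metropolis weights whose links fail independently with probabilities in $(0,1)$.

**Proposition 1.** Let $f_i(x)=s_ix^2/2$ on $\mathbb R$, and suppose that the arithmetic mean $\bar s$ of the $s_i$ exceeds twice their harmonic mean. Let the noise be additive and i.i.d. with positive variance. Let the $W_r$ be i.i.d., with atoms at $\mathbf I$ and at some $W$ satisfying $\|W-\mathbf J\|_2<1$. Then there is a constant $K$ such that, for all $\eta\le1/K$ and $q\ge K/\eta$,
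$$\mathbb E|\bar x_R|^q\to\infty\quad\text{as }R\to\infty .$$

*Proof.* Let $T$ be the linear map on $\{(X,C):\mathbf 1^\top C=0\}$ given by $j$ noiseless rounds with $W$, followed by $\lceil t/\eta\rceil$ rounds with $\mathbf I$. Put $A=\operatorname{diag}(s_i)$.

As $\eta\to0$, uniformly in $\tau$, a round with $W$ tends to
$$(X,C)\mapsto(WX,\;WC-(\mathbf I-W)AX).$$
The powers of this map converge to $(X,C)\mapsto(\mathbf 1\bar x,(\bar s\mathbf I-A)\mathbf 1\bar x)$. The rounds with $\mathbf I$ tend to the time-$t$ flow of $\dot X=-AX-C$, which converges to $-A^{-1}C$ as $t\to\infty$.

For large $j,t$ and small $\eta$, the map $T$ is therefore arbitrarily close to a rank-one map $T_0$. This map depends only on $\bar x$ and multiplies it by
$$\beta=1-\frac{\bar s}{n}\sum_i\frac1{s_i}<-1.$$
Fix such $j,t$ and some $\beta_1\in(1,|\beta|)$ close to $1$. For all small $\eta$, the map $T$ has a simple dominant eigenvalue of modulus at least $\beta_1$, with spectral projector close to $T_0/\beta$. Hence the averaged model of $T^m(\mathbf 1,0)$ has modulus $\Omega(\beta_1^m)$ for large $m$.

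A noise vector $\mathbf 1$ in the last step of a round with $\mathbf I$ changes the state by $-\gamma(\mathbf 1,0)$. With probability $e^{-\mathcal O(m/\eta)}$, the graph sequence ends with such a round followed by $m$ periods of $T$. The conditional variance of $\bar x_R$ is then $\Omega(\gamma^2\beta_1^{2m})$. Jensen's inequality gives the claim. ∎

The factor $\beta$ is the one that governs unregularized DANE on quadratics (Shamir et al., 2014). Tracking is responsible for the divergence. If $C_r$ is kept at zero and the noise is bounded by $\sigma$, every iterate is bounded by $\max\{\max_i|x_{i,0}|,\sigma/\mu\}$.

### 3.2 An Extremal Instance

All remaining lower bounds use one family $\mathcal I_\omega$, $\omega\in(0,1)$, with $n=7$ and $p=2$:

$$f_i(x)=\frac\mu2x_{[1]}^2+\frac{s_i}2x_{[2]}^2,\qquad s_1=\dots=s_6=L,\quad s_7=\mu .$$

Every node starts at $(\sqrt\Delta,0)$. The noise is additive, with independent $\mathcal N(0,\sigma^2/4)$ entries.

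Let $P$ shift nodes $1,\dots,6$ cyclically and fix node 7, and let $S$ exchange nodes 1 and 7. The $W_r$ are i.i.d. and equal

$$P,\ \ S,\ \ \mathbf J\qquad\text{with probabilities}\qquad\rho(1-\omega),\ \ \rho\omega,\ \ 1-\rho .$$

Assumptions 1–3 hold. At $\gamma=0$, each nontrivial eigenvalue of $P$ is a double eigenvalue of (3). A positive stepsize splits it by order $h$, so a long run of $P$ amplifies the noise. One occurrence of $S$ then passes the amplified noise to the averaged model.

## 4. Convergence Results

### 4.1 Critical Moment

**Theorem 1 (Critical moment).** There is an absolute constant $c$ such that the following holds for all $\tau\ge1$, $h=\sqrt{\gamma\tau L}\le1/c$, and $q\ge2$.

1. If $q\le2\ell(1/h-c)$, then $\sup_R\mathbb E\|X_R-\mathbf 1x^*\|^q<\infty$ on every problem satisfying Assumptions 1–3.
2. If $q\ge2\ell(1/h+c)$, then $\mathbb E\|\bar x_R-x^*\|^q$ grows exponentially in $R$ on $\mathcal I_\omega$ for small $\omega$. This remains true if the noise entries are random signs $\pm\sigma/2$.

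*Proof.* See Appendix A.2. ∎

**Remark 1.** Neither $\kappa$ nor $\sigma$ affects the threshold. At a stepsize of order $(1-\rho)^2/(\tau L)$, as allowed by Huang et al. (2025), the critical moment stays bounded as $\rho\to1$, whatever $\tau$ is. Local updates reduce the scale of the error, but they do not lighten its tail.

### 4.2 Constant Stepsizes

Fix $\mu,L,\rho$, together with $\sigma>0$, $\zeta\ge0$, and $0<\epsilon<\Delta$. Consider all problems satisfying Assumptions 1–3 whose nodes start at a common point $x_0$ with

$$\|x_0-x^*\|^2\le\Delta,\qquad\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2\le\zeta^2 .$$

Heterogeneity is constrained only at $x_0$. Define

$$\delta_{\rm const}(R,\tau)=\inf_{\gamma>0}\ \sup_{\text{problems}}\ \mathbb P\big(\|\bar x_R-x^*\|^2>\epsilon\big).$$

**Theorem 2 (Optimal confidence).** As $R\to\infty$, uniformly over $1\le\tau\le\sqrt R$,

$$\ln\frac1{\delta_{\rm const}(R,\tau)}=(1+o(1))\,\ln\frac1\rho\,\sqrt{\frac{2R}{\kappa\ln(\Delta/\epsilon)}}\;\ln(\tau R).\tag{4}$$

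The lower bound on the failure probability holds for every $\gamma>0$ on the single instance $\mathcal I_{1/(4R)}$. If the problems are restricted to $\lambda_r^2\le\rho$ almost surely, the right side of (4) becomes $\Theta(\tau R)$.

*Proof.* See Appendix A.3. ∎

**Remark 2.** For fixed $\tau$, confidence $1-\delta$ requires

$$R=(1+o(1))\,\frac{\kappa\ln(\Delta/\epsilon)}{8\ln^2(1/\rho)}\left(\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\right)^2$$

rounds as $\delta\to0$. Graphs that contract in every round, including the graph of full-participation Scaffold, need only $\mathcal O(\ln(1/\delta))$ rounds. Bound (2) does not distinguish the two network models.

### 4.3 Stepsize Schedules

Define $\delta_{\rm sched}(R,\tau)$ in the same way, with the infimum taken over all schedules. A schedule may depend on $R$.

**Theorem 3 (Optimal schedule).** For fixed $\tau$, as $R\to\infty$,

$$\Omega(R^{2/3})\le\ln\frac1{\delta_{\rm sched}(R,\tau)}\le\mathcal O(R^{2/3}\ln^2R).$$

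The lower bound on the failure probability holds for every schedule on $\mathcal I_{1/(4R)}$.

*Proof.* See Appendix A.4. ∎

**Remark 3.** No schedule, diminishing or otherwise, gives a round complexity linear in $\ln(1/\delta)$. The optimal power is $3/2$. Our schedule moves the models in about $R^{1/3}$ short bursts and only communicates between them.

## 5. Conclusion

We have determined the critical moment of ST-GT and its optimal confidence under connectivity in expectation. The results include DSGT as the case $\tau=1$. They concern recursion (3), and do not rule out better tails for other algorithms or for data-dependent stepsizes.

The extremal instance uses permutation matrices. Networks with positive self-weights may have better exponents, although Proposition 1 shows that heavy tails persist there. Those exponents and the logarithmic gap in Theorem 3 remain open.

## References

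- Alghunaim, S.A. (2026). Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271.
- Alghunaim, S.A., Cai, H., and Sayed, A.H. (2026). On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.
- Armacki, A., Cai, H., and Sayed, A.H. (2026). High-probability convergence in decentralized stochastic optimization with gradient tracking. arXiv:2605.00281.
- Bajović, D., Jakovetić, D., and Kar, S. (2023). Large deviations rates for stochastic gradient descent with strongly convex functions. *AISTATS*.
- Durmus, A., Moulines, E., Naumov, A., Samsonov, S., Scaman, K., and Wai, H.T. (2021). Tight high probability bounds for linear stochastic approximation with fixed stepsize. *NeurIPS*.
- Gürbüzbalaban, M., Hu, Y., Şimşekli, U., Yuan, K., and Zhu, L. (2022). Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689.
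- Huang, Y., Xu, J., Chen, J., and Johansson, K.H. (2025). Beyond Scaffold: A unified spatio-temporal gradient tracking method. arXiv:2512.01732.
- Karimireddy, S.P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A.T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131.
- Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26.
- Liu, Y., Lin, T., Koloskova, A., and Stich, S.U. (2024). Decentralized gradient tracking with local steps. *Optim. Methods Softw.*
- Mo, Y. and Sinopoli, B. (2012). Kalman filtering with intermittent observations: Tail distribution and critical value. *IEEE Trans. Autom. Control*, 57.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22.
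- Pu, S. and Nedić, A. (2021). Distributed stochastic gradient tracking methods. *Math. Program.*, 187.
- Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Tian, Q., Chai, L., and Xu, J. (2026). Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.

## Appendix A. Proof of the Main Results

In A.1 and A.2, implied constants are absolute. In A.3 and A.4, they may depend on the parameters fixed in the theorem.

### A.1 Supporting Lemmas

Let $\Xi_{r,t}=G_{r,t}-\nabla F(X_{r,t})$, and let $\bar\xi_r$ be its average over nodes and local steps. Put
$$\nu_r=\max_{t\le\tau}\Big\|\frac1\tau\sum_{s<t}\Xi_{r,s}\Big\|,\qquad \Sigma=\max_{r\le R}\Big\|\sum_{s<r}\eta_s\bar\xi_s\Big\|.$$
Note that $\|\bar\xi_r\|\le\nu_r$.

**Lemma 1 (Gradient noise).** Let $\mathcal B$ be a set of at most $H$ rounds, determined by the graph sequence. For $u\ge5\sigma/\sqrt\tau$,
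$$\mathbb P\Big(\sum_{r\in\mathcal B}\nu_r>Hu\Big)\le e^{-\tau Hu^2/(16\sigma^2)}.$$
If $H$ rounds have $\eta_r=h^2$ and the others have $\eta_r=0$, then for all $u>0$,
$$\mathbb P(\Sigma>u)\le2e^{-\tau u^2/(4\sigma^2Hh^4)}.$$

*Proof.* Theorem 3.1 of Pinelis (1994) states that Hilbert-space martingale differences $d_1,\dots,d_m$ satisfy, for $s>0$,
$$\mathbb P\Big(\max_k\Big\|\sum_{j\le k}d_j\Big\|\ge u\Big)\le2e^{-su}\operatorname{ess\,sup}\prod_j\mathbb E_{j-1}\big[e^{s\|d_j\|}-s\|d_j\|\big].$$
If $\mathbb E_{j-1}e^{\|d_j\|^2/\sigma^2}\le e$, each factor is at most $e^{s^2\sigma^2}$. For $s\sigma\le1$, use $e^y-y\le e^{y^2}$ and Jensen's inequality. For $s\sigma>1$, use $2s\|d_j\|\le s^2\sigma^2+\|d_j\|^2/\sigma^2$. Optimizing over $s$ gives the bound $2e^{-u^2/(4m\sigma^2)}$.

Conditionally on the graph sequence, $\Xi_{r,t}$ and its node average satisfy this hypothesis by convexity. The second claim follows. So does $\mathbb E[e^{\tau\nu_r^2/(8\sigma^2)}\mid\text{past, graphs}]\le3$. By the Cauchy–Schwarz and Markov inequalities, the first probability is at most $3^He^{-\tau Hu^2/(8\sigma^2)}$, which gives the first claim. ∎

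We next bound the consensus and tracking errors together. Define

$$D(z,X)=f(z)-F(X)-\langle\nabla F(X),\mathbf 1z-X\rangle,\qquad Y_r=C_r+\nabla F(X_r),$$
$$N_r^2=\|\tilde X_r\|^2+h^2\|\tilde Y_r\|^2+2hD(\bar x_r,X_r),\qquad g_r=\|\nabla f(\bar x_r)\|.$$

We have $0\le2D(\bar x,X)\le\|\tilde X\|^2$. The Bregman term $D$ plays the role of the off-by-one constraint of Lessard et al. (2016).

We will use the following fact. If $\psi\ge0$ is $1$-smooth, then $\|\nabla\psi\|^2\le2\psi$, so $\sqrt{2\psi}$ is $1$-Lipschitz.

**Lemma 2 (Consensus and tracking error).** There is an absolute constant $c_0$ such that every round with $\eta_r=h^2$ and $0<h\le1/c_0$ satisfies

$$N_{r+1}\le(\lambda_r^2+h+c_0h^2)^{1/2}N_r+c_0h^2g_r+c_0h\nu_r,\tag{A.1}$$
$$\bar x_{r+1}=\bar x_r-h^2\big(\nabla f(\bar x_r)+\bar\xi_r+e_r\big),\qquad\|e_r\|\le2N_r+2h^2(g_r+\nu_r).\tag{A.2}$$

*Proof.* We drop the index $r$ and mark the next round by $+$.

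*Local drift.* Let $m=\max_t\|X_{r,t}-X\|$. By (3), $m\le h^2(\|Y\|+m+\nu)$. Also $\|Y\|\le N/h+N+g$. For small $h$, therefore,
$$m\le4hN+2h^2(g+\nu).$$
Since $\|e\|\le\|\tilde X\|+m$, this proves (A.2).

Put $E=Z-Y$ and $d=\nabla F(X^+)-\nabla F(X)$. Then $\|E\|\le m+\nu=\mathcal O(hN+h^2g+\nu)$, and

$$X^+=W(X-h^2Y-h^2E),\qquad Y^+=WY+(W-\mathbf I)E+d.\tag{A.3}$$

*The gradient increment.* Write $D=D(\bar x,X)$, $D^+=D(\bar x^+,X^+)$, and $D'=D(\bar x^+,X)$. Convexity and smoothness give
$$\begin{aligned}D^+-D'&=\langle d,\tilde X^+\rangle-\big[F(X^+)-F(X)-\langle\nabla F(X),X^+-X\rangle\big]\\&\le\langle d,\tilde X^+\rangle-\tfrac12\|d\|^2 .\end{aligned}$$
Thus $w=\tilde X^+-\tilde d$, which is a projection of $\tilde X^+-d$, satisfies
$$\|w\|^2+2D^+\le\|\tilde X^+\|^2+2D'.$$
Define $u$ by $-h\tilde Y^+=u+hw$. By convexity, $\|u+hw\|^2\le\|u\|^2/(1-h)+h\|w\|^2$. Consequently,

$$(1-h)(N^+)^2\le\|\tilde X^+\|^2+\|u\|^2+2hD'.\tag{A.4}$$

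*The remaining terms.* Let $a=W\tilde X$ and $b=-hW\tilde Y$. By (A.3) and the Lipschitz property above,
$$\|\tilde X^+-(a+hb)\|\le h^2\|E\|,\qquad\|u-(b-ha)\|\le h^2N+3h\|E\|,$$
$$\sqrt{2D'}\le\sqrt{2D}+\|\bar x^+-\bar x\|.$$
All three error terms are $\mathcal O(h^2N+h^2g+h\nu)$. Moreover,
$$\begin{aligned}\|a+hb\|^2+\|b-ha\|^2+2hD&=(1+h^2)(\|a\|^2+\|b\|^2)+2hD\\&\le(1+h^2)\big(\lambda^2+h(1-\lambda^2)\big)N^2,\end{aligned}$$
because $\|a\|^2+\|b\|^2\le\lambda^2(N^2-2hD)$ and $2D\le N^2$. After division by $1-h$, the coefficient of $N^2$ is $\lambda^2+h+\mathcal O(h^2)$. The triangle inequality in (A.4) gives (A.1). ∎

**Lemma 3 (Random contraction).** If $0<\hat h\le1/2$ and $2\le q\le2\ell(1/\hat h-2)$, then
$$\mathbb E(\lambda_r^2+\hat h)^{q/2}\le1-(1-\rho)\hat h.$$

*Proof.* By convexity in $\lambda_r^2\in[0,1]$, the expectation is at most $\rho(1+\hat h)^{q/2}+(1-\rho)\hat h$. The first term is at most $\rho^{2\hat h}\le1-2(1-\rho)\hat h$. ∎

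**Lemma 4 (Optimality gap).** Let $\eta_r\in\{0,h^2\}$ with $h\le1/c_0$, let the total mass be $a$, and let $\|\bar x_0-x^*\|^2\le\Delta$. Then

$$\|\bar x_r-x^*\|\le\sqrt\Delta\,e^{-\mu\sum_{s<r}\eta_s}+(1+a)\Sigma+\sum_{s<r}\eta_s\|e_s\|.\tag{A.5}$$

*Proof.* Put $y_r=\bar x_r+\sum_{s<r}\eta_s\bar\xi_s$. By (A.2) and the contraction of a gradient step,
$$\|y_{r+1}-x^*\|\le(1-\mu\eta_r)\|y_r-x^*\|+\eta_r(\Sigma+\|e_r\|).$$
Iterate this inequality and use $\|y_r-\bar x_r\|\le\Sigma$. ∎

We now turn to the second coordinate of $\mathcal I_\omega$. Given the graphs, the state is a linear function of the noise, and we extend it to complex noise. Let $z=e^{-\mathrm i\pi/3}$ and $\phi=(1,z,\dots,z^5,0)^\top$. We orient $P$ so that $P\phi=z\phi$, and we note that $\mathbf 1^\top\phi=0$.

An *impulse* is the noise vector $\phi$ at one local step, with zero noise elsewhere. Its *response* is the resulting averaged model at round $R$. By Cauchy–Schwarz,

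$$\operatorname{Var}(\bar x_{R,[2]}\mid\text{graphs})\ge\frac{\sigma^2}{24}\sum_{\text{impulses}}|\text{response}|^2.\tag{A.6}$$

During a run of $P$, the state after an impulse has the form $X=x\phi$, $Y=-v\phi$, with $x,v\in\mathbb C$. We remove the common factor $z$ after each round. Put $\chi=z^{-1}-1=e^{2\pi\mathrm i/3}$.

An impulse at step $t$ of round $s$ gives $Z=\theta\phi/\tau$, where $\theta=(1-\gamma_s)^{\tau-1-t}\in[1-\eta_s,1]$. If $W_s=P$, the next state is

$$(x,v)=\frac\theta\tau(-\eta_s,\ \chi+\eta_s).\tag{A.7}$$

In a noiseless round, $Z=bY$ with $b=\frac1\tau\sum_{t<\tau}(1-\gamma_r)^t\in[1-\eta_r,1]$. If $W_r=P$, then (3) gives

$$x^+=x+b\eta_rv,\qquad v^+=\big(1+\chi(1-b)-b\eta_r\big)v+\chi x.\tag{A.8}$$

Define $Q=\operatorname{Re}(z\,x^\dagger v)$, where $\dagger$ denotes complex conjugation.

**Lemma 5 (Amplification and transfer).** Suppose that all $\eta_r$ involved are below a small absolute constant.

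(a) Each noiseless round with $P$ satisfies
$$Q^+-Q\ge\big(\tfrac12-\mathcal O(\sqrt{\eta_r})\big)\big(|x|^2+\eta_r|v|^2\big).$$

(b) Suppose that $m$ such rounds, of mass $M\in(0,1]$, start at $(x,v)$ and increase $Q$ by $\Gamma$. Then the initial values satisfy
$$|v|^2\le\mathcal O(m+1/M)\,\Gamma,\qquad Q\le\mathcal O\big(\sqrt{1+1/(mM)}\big)\,\Gamma .$$

(c) Suppose that a round with $S$ starts at $(x,v)$ and is followed by rounds with $P$ of mass $M\le1/2$. Assume that $\eta_r\le M/2$ throughout, and that $Q\ge0$ or $|x|\le M|v|/32$. Then the resulting average satisfies
$$|\bar x|\ge\Omega(1)\,(1-\mu)M\,(|x|+M|v|).$$
This also holds if the last $P$ is replaced by $\mathbf J$.

*Proof.* (a) By (A.8),
$$(x^+)^\dagger v^+=x^\dagger v+\chi|x|^2+\eta_r|v|^2+\mathcal O(\eta_r|x||v|+\eta_r^2|v|^2).$$
Use $\operatorname{Re}z=\operatorname{Re}(z\chi)=1/2$ and $2\sqrt{\eta_r}|x||v|\le|x|^2+\eta_r|v|^2$.

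(b) Summing (a) over the rounds gives $\sum(|x|^2+\eta_r|v|^2)\le4\Gamma$. Hence
$$\min|v|^2\le4\Gamma/M,\qquad\min|x|^2\le4\Gamma/m,\qquad\sum|x|\le2\sqrt{m\Gamma}.$$
Since $|v^+-v|\le2\eta_r|v|+|x|$, running this inequality forward and backward from the minimum gives $\max|v|\le e^{4M}(\min|v|+\sum|x|)$. This proves the first claim. For the second, apply $Q\le|x||v|$ where $|x|$ is smallest, and use that $Q$ is nondecreasing.

(c) Let $x_\Sigma$ be the sum of the models of nodes $1,\dots,6$, and let $c_7$ be the seventh entry of $C$. After the round with $S$,
$$x_7=-x_\Sigma=x+b\eta_rv,\qquad c_7=-bv.$$
Mixing by $P$ changes none of these three quantities. A local step acts by

$$x_7\leftarrow(1-\mu\gamma)x_7-\gamma c_7,\qquad x_\Sigma\leftarrow(1-\gamma)x_\Sigma+\gamma c_7.\tag{A.9}$$

List the subsequent local stepsizes as $\gamma^{(1)},\gamma^{(2)},\dots$, and put
$$p_k=\prod_{j>k}(1-\mu\gamma^{(j)})-\prod_{j>k}(1-\gamma^{(j)}).$$
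Differentiating the product in the curvature, and using $M\le1/2$, shows that $p_k$ lies between one half and one times $(1-\mu)\sum_{j>k}\gamma^{(j)}$. Also $\sum_{j>k\ge1}\gamma^{(j)}\gamma^{(k)}\ge M^2/4$. Therefore
$$7\bar x=p_0(x+tv),\qquad t=b\Big(\eta_r+\frac1{p_0}\sum_{k\ge1}\gamma^{(k)}p_k\Big)\ge\frac M{16}.$$
If $Q\ge0$, then $\operatorname{Re}(x^\dagger v)\ge-\frac{\sqrt3}2|x||v|$. In the other case, $|x|\le t|v|/2$. Both cases give $|x+tv|=\Omega(|x|+t|v|)$. Finally, the last mixing matrix does not affect $\bar x$. ∎

**Lemma 6 (Conditional variance).** Consider $\mathcal I_\omega$ with a constant stepsize and small $h$, and let $k=\lceil1/h\rceil$. For every integer $0\le m\le R-3k-1$, there is a graph event of probability $\rho\omega\,(\rho(1-\omega))^{3k+m}$ on which
$$\operatorname{Var}(\bar x_{R,[2]}\mid\text{graphs})\ge\Omega(1)\,\frac{(1-\mu)^2\sigma^2h^3}{\tau}\,e^{m(h-\mathcal O(h^2))}.$$

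*Proof.* Let the graph sequence end with $2k+m$ copies of $P$, one $S$, and $k$ copies of $P$. Consider any of the $k\tau$ impulses in the first $k$ of these rounds.

By (A.7), initially $|v|\ge1/(2\tau)$ and $Q\ge-2h^2/\tau^2$. By Lemma 5(b), $k$ further rounds give $Q=\Omega(h/\tau^2)$. Since $|x|^2+h^2|v|^2\ge2hQ$, Lemma 5(a) multiplies $Q$ by at least $1+h-\mathcal O(h^2)$ in each later round before $S$. There are at least $m$ such rounds.

Lemma 5(c), with $M=kh^2\in[h,2h]$, gives $|\text{response}|^2=\Omega((1-\mu)^2h^3Q)$. Summing in (A.6) completes the proof. ∎

### A.2 Proof of Theorem 1

*Bounded moments.* Put $A_r^2=2(f(\bar x_r)-f(x^*))$ and $U_r^2=A_r^2+N_r^2$. In (A.2), split $e=e'+e''$ with $\|e'\|\le2N+2h^2g$ and $\|e''\|\le2h^2\nu$. Smoothness gives
$$2f\big(\bar x-h^2(\nabla f(\bar x)+e')\big)\le2f(\bar x)-h^2g^2+h^2\|e'\|^2.$$
Since $A$ is $1$-Lipschitz in $\bar x$,
$$A^+\le\big(A^2-\tfrac34h^2g^2+8h^2N^2\big)^{1/2}+2h^2\nu.$$
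By Young's inequality, the square of the sum of the first two terms in (A.1) is at most $(\lambda^2+h+\mathcal O(h^2))N^2+h^2g^2/4$. Using $g^2\ge\mu A^2$, we obtain

$$U^+\le\Big(\big(1-\tfrac12\mu h^2\big)A^2+(\lambda^2+\hat h)N^2\Big)^{1/2}+\mathcal O(h\nu),\qquad\hat h=h+\mathcal O(h^2).$$

By Jensen's inequality, the $q$-th power of the first term is at most
$$U^{q-2}\Big(\big(1-\tfrac12\mu h^2\big)^{q/2}A^2+(\lambda^2+\hat h)^{q/2}N^2\Big).$$
The factor $\lambda$ is independent of $(A,N)$, and Lemma 3 applies when $c$ is large. Minkowski's inequality gives
$$\|U_{r+1}\|_{L^q}\le\beta\|U_r\|_{L^q}+\mathcal O(h)\|\nu_r\|_{L^q}$$
with a fixed $\beta<1$. The noise moments are bounded uniformly in $r$, and $\|X_r-\mathbf 1x^*\|^2\le U_r^2/\mu$. This proves part 1.

*Unbounded moments.* For $q\ge2$, the conditional $q$-th moment is at least the conditional variance to the power $q/2$. Take $m=R-3k-1$ in Lemma 6. The moment grows exponentially if
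$$\tfrac q2\big(h-\mathcal O(h^2)\big)>\ell-\ln(1-\omega).$$
For large $c$, the left side is at least $\ell(1+h)$, so any $\omega$ with $-\ln(1-\omega)<\ell h$ suffices. The argument uses only the independence and variances of the noise entries, so it also covers random signs. ∎

### A.3 Proof of Theorem 2

Put $h_R^2=\ln(\Delta/\epsilon)/(2\mu R)$. We use that a Gaussian variable with variance at least $s^2$ exceeds $\sqrt\epsilon$ in modulus with probability at least $e^{-\mathcal O(1+\epsilon/s^2)}$.

**Lower bound on the failure probability.** On $\mathcal I_{1/(4R)}$, the first coordinate of the averaged model follows SGD on $\mu x^2/2$ with noise variance $\sigma^2/28$. It is Gaussian with mean $\sqrt\Delta(1-\gamma\mu)^{\tau R}$.

If $(1-\gamma\mu)^{2\tau R}\ge\epsilon/\Delta$, the failure probability is at least $1/2$. Otherwise $\gamma\mu<2$, and the variance is

$$\frac{\sigma^2\gamma}{28\mu}\cdot\frac{1-(1-\gamma\mu)^{2\tau R}}{2-\gamma\mu}=\Omega(\gamma).\tag{A.10}$$

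If $\gamma\ge(R\ln R)^{-1/2}$, the failure exponent is then $\mathcal O(\sqrt{R\ln R})$, which is smaller than (4).

In the remaining case, $h^2\le(\ln R)^{-1/2}$ and $h\ge(1-o(1))h_R$. In Lemma 6, a choice of
$$m=\big(1/h+\mathcal O(1)\big)\big(\ln(\tau/h^2)+\mathcal O(1)\big)=o(R)$$
makes the conditional variance at least $h\epsilon$. The failure exponent is therefore at most
$$\mathcal O(\ln R)+(1+o(1))\ell(3k+m)+\mathcal O(1/h)=\mathcal O(\ln R)+(1+o(1))\frac\ell h\ln\frac\tau{h^2}.$$
The function $h^{-1}\ln(\tau/h^2)$ is decreasing. So the exponent is at most $(1+o(1))(\ell/h_R)\ln(\tau R)$, as required.

**Upper bound on the failure probability.** Fix $\vartheta>0$, and take $h^2=(1+\vartheta)h_R^2$ and $a=Rh^2$. Choose a constant $u>0$ with $\sqrt\Delta e^{-\mu a}+(1+a)u<\sqrt\epsilon$. Put $\hat h=h+c_0h^2$ and
$$\Pi_{s,r}=\prod_{j=s}^{r-1}(\lambda_j^2+\hat h)^{1/2},\qquad T_s=\sum_{r=s}^R\Pi_{s,r},$$
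$$m=\Big\lceil\frac{8\ln R}\ell\Big\rceil,\qquad H=\Big\lceil\frac{\ln^2R}h\Big\rceil,\qquad\Lambda=\frac{\sqrt\tau}{h\ln^5R}.$$
Call $s\in\{0,\dots,R\}$ *bad* if $\Pi_{s,s+m}>R^{-2}$, and *good* otherwise. We impose three events.

1. *All $\Pi_{s,r}\le\Lambda$ for $s\le r\le R$.* Apply Lemma 3 with $q=2\ell(1/\hat h-2)$. This event fails with probability at most
$$(R+1)^2\Lambda^{-q}=\exp\big(-(1+o(1))(\ell/h)\ln(\tau R)\big).$$

2. *At most $H$ indices are bad.* Each index is bad with probability at most $R^4(\rho+\hat h)^m\le R^{-3}$. Within a residue class modulo $m$, these events are independent. With $j=\lceil H/m\rceil$, the failure probability is at most $m(R+1)^jR^{-3j}=e^{-\Omega(H)}$.

3. *The noise satisfies*
$$\Sigma\le u,\qquad\sum_{s<R}\nu_s\le5\sigma R,\qquad\sum_{s:\,s+1\text{ bad}}\nu_s\le\frac{5\sigma H}{\sqrt\tau}.$$
By Lemma 1, the first two bounds fail with probability $e^{-\Omega(\tau R)}$, and the third with probability at most $e^{-H}$.

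On these events, every good $s$ has $T_s\le3m$, since $mh\to0$ and $\Lambda\le R$. Every bad $s$ has $T_s\le\Lambda(H+3m)\le2H\Lambda$, as one sees by splitting the sum at the next good index, if there is one.

Suppose that $\|\bar x_s-x^*\|\le2\sqrt\Delta$ for all $s<r$, so that $g_s\le2\sqrt\Delta$. We have $N_0\le h\zeta$. Unrolling (A.1) gives
$$\begin{aligned}h^2\sum_{s<r}N_s&\le h^2\Big(N_0T_0+\sum_{s<R}\mathcal O(h^2+h\nu_s)\,T_{s+1}\Big)\\&=\mathcal O(mRh^3)+\mathcal O\big(h^3H^2\Lambda/\sqrt\tau\big)=\mathcal O(1/\ln R).\end{aligned}$$
Here we used $H\ge\sqrt\tau$ and $h=\mathcal O(1/\sqrt\tau)$. The last term of (A.5) is thus $o(1)$.

By induction, the bound $2\sqrt\Delta$ holds in every round, and (A.5) gives $\|\bar x_R-x^*\|<\sqrt\epsilon$. The failure probability bound of the first event dominates the others. Letting $\vartheta\downarrow0$ proves (4).

**Contraction in every round.** If $\lambda_r^2\le\rho$, then $T_s=\mathcal O(1)$ surely. Only the first two noise bounds are needed, so the exponent is $\Omega(\tau R)$.

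Conversely, use the objectives of $\mathcal I_\omega$ with $W_r=\mathbf J$. A failure probability below $1/2$ forces $\gamma=\Omega(1/(\tau R))$. Then (A.10) bounds the exponent by $\mathcal O(\tau R)$. ∎

### A.4 Proof of Theorem 3

**A schedule with exponent $R^{2/3}$.** For a small constant $\vartheta>0$, put
$$k=\lfloor R^{1/3}\rfloor,\quad b=\lceil\vartheta k\rceil,\quad H=kb,\quad a=\frac{\ln(4\Delta/\epsilon)}{2\mu},\quad h^2=\frac aH.$$
Use $k$ epochs. Each consists of $k^2-b$ *idle* rounds with $\eta_r=0$, followed by $b$ *active* rounds with $\eta_r=h^2$. Any remaining rounds are idle. For small $\vartheta$ and large $R$, we have $hb\le\sqrt{2a\vartheta}\le1/2$ and $H+b<k^2/2$.

An idle round preserves $\bar x$. By (A.3) with zero stepsize, it satisfies

$$\|\tilde X^+\|\le\lambda\|\tilde X\|,\qquad\|\tilde Y^+\|\le\lambda\|\tilde Y\|+2\|\tilde X\|+2\nu.\tag{A.11}$$

Let $t_j$ be the least $t$ for which the product of $\lambda_r$ over the last $t$ idle rounds of epoch $j$ is at most $R^{-3}$, truncated at $H+1$. Let $V_j$ be the sum of $\nu_r$ over these $t_j$ rounds and the active rounds of epoch $j$. With probability $1-e^{-\Omega(H)}$, the following hold.

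1. In every epoch, the product of the first $\lfloor k^2/2\rfloor$ factors $\lambda_r$ is at most $R^{-3}$. This follows from Markov's inequality.
2. $\sum_jt_j\le H$. Indeed, the $t_j$ are independent and $\mathbb P(t_j>t)\le R^6\rho^t$. Hence $\mathbb E\rho^{-t_j/2}=\mathcal O(R^6)$, and the failure probability is at most $\mathcal O(R^6)^k\rho^{H/2}$.
3. $\sum_jV_j\le10\sigma H$, $\sum_{r<R}\nu_r\le5\sigma R$, and $\Sigma\le\sqrt\vartheta$. These follow from Lemma 1.

We argue by induction. Suppose that epoch $j$ starts with $\|\tilde X\|,\|\tilde Y\|\le R$, and that $\|\bar x-x^*\|\le2\sqrt\Delta$ up to the current round.

By (A.11), $\|\tilde Y\|\le3R^2$ throughout the idle rounds, and $\|\tilde X\|\le R^{-2}$ after the first half of the epoch. The last $t_j$ idle rounds then give $\|\tilde Y\|\le1+2V_j$. Since $hb\le1/2$, (A.1) gives
$$N=\mathcal O\big(h(1+V_j)\big)$$
throughout the active rounds, with a constant independent of $\vartheta$. In particular, the next epoch again starts with $\|\tilde X\|,\|\tilde Y\|\le R$.

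The last term of (A.5) is therefore
$$\mathcal O\Big(h^3b\sum_j(1+V_j)\Big)+o(1)=\mathcal O(h^3bH)+o(1)=\mathcal O(\sqrt\vartheta).$$
For small $\vartheta$, this closes the induction and gives $\|\bar x_R-x^*\|\le\sqrt\epsilon/2+\mathcal O(\sqrt\vartheta)<\sqrt\epsilon$. Since $H=\Theta(R^{2/3})$, the first bound follows.

**A lower bound for every schedule.** Consider $\mathcal I_{1/(4R)}$, and put
$$m=\lceil R^{2/3}\rceil,\qquad K=\lceil\ln^{3/2}R\rceil,\qquad a=\min\{1/4,\ 1-\sqrt{\epsilon/\Delta}\}.$$

*Step 1: reduction to small steps.* If the total mass is at most $a$, the first coordinate of $\bar x_R$ has mean above $\sqrt\epsilon$. The failure probability is then at least $1/2$.

Otherwise, let $r_0$ be the largest index with $\sum_{r\ge r_0}\eta_r>a$, and put $\Psi=\sum_{r\ge r_0}\eta_r^2$. The last local steps of these rounds give the first coordinate variance $\Omega(\Psi)$. We are done unless

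$$\Psi\le\frac1{m\ln^2R}.\tag{A.12}$$

Assume (A.12). The rounds $r\ge r_0$ then have $\eta_r\le R^{-1/3}/\ln R$ and total mass at most $1/2$.

Divide these rounds into consecutive blocks of length $m$, the last possibly shorter. By Cauchy–Schwarz, the first $K+1$ blocks have mass $o(1)$. Some later block $B$ thus has mass $\Omega(R^{-1/3})$. Let $B_1,\dots,B_{K+1}$ be the blocks immediately preceding $B$, in order.

*Step 2: amplification.* Suppose first that some $B_j$ with $j\le K$ has mass at most $1/(8m)$. Prescribe $P$ on this block, and consider an impulse in any of its rounds. Induction in (A.7)–(A.8) gives
$$\tau|x|\le\frac1{4m},\qquad\frac12\le\tau|v|\le2$$
through the end of the block, because $\tau v$ changes by at most $1/4+o(1)$ in total.

Otherwise, prescribe $P$ on $B_1,\dots,B_K$. By (A.12), some round $s\in B_1$ has $\eta_s\le1/(m\ln R)$. An impulse in that round starts with $Q\ge-o(1/m)$. By Lemma 5(b), $Q=\Omega(1/m)$ at the end of $B_2$, and every further block multiplies $Q$ by $1+\Omega(1)$. At the end of $B_K$, the value of $Q$ exceeds every fixed power of $R$.

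*Step 3: transfer.* In either case, prescribe $S$ in the next round. Then prescribe $P$ until the end of $B$, except that the last matrix is $\mathbf J$.

Lemma 5(c) applies with $M=\Omega(R^{-1/3})$. In the first case, it gives $|\bar x|=\Omega(R^{-2/3})$ for at least $m$ impulses. In the second case, it gives $|\bar x|\ge1$ for one impulse.

*Step 4: persistence.* With probability at least $1/2$, the remaining matrices contain no $S$ and no run of $\ln^2R$ copies of $P$. Assume this event.

By (3), a round with $\mathbf J$ sets $(x_7,x_\Sigma)=(\bar x,6\bar x)$. It also sets $c_7$ to the average of $(x_\Sigma-6\mu x_7)/7$ over that round. At the end of $B$, we therefore have
$$|c_7|\le|x|+2M|v|\le K_0|\bar x|,\qquad K_0=\Theta(R^{1/3}),$$
where $(x,v)$ is the state before the round with $S$.

Consider a stretch of mass $M'$ running from one $\mathbf J$ to the next, or to the end. By (A.9), its final values satisfy
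$$|\bar x'|\ge(1-M')|\bar x|-M'^2|c_7|.$$
If the stretch ends with $\mathbf J$, then also $|c_7'|\le6|\bar x|+M'|c_7|$.

By (A.12) and Cauchy–Schwarz, $\sum M'^2=\mathcal O(1/m)$ over all stretches. Thus the inequality $|c_7|\le K_0|\bar x|$ is preserved from one stretch to the next. The average keeps at least the fraction
$$1-\sum M'-K_0\sum M'^2\ge\tfrac13$$
of its modulus.

By (A.6), the conditional variance of $\bar x_{R,[2]}$ is $\Omega(R^{-2/3})$ in both cases. The conditional failure probability is therefore at least $e^{-\mathcal O(R^{2/3})}$. The prescribed graph event has probability at least $e^{-\mathcal O(Km)}$. Together with Step 1, this proves the bound $\mathcal O(R^{2/3}\ln^2R)$. ∎
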